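\documentclass[11pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\mathcal A}

\title{The Critical Starting Width for Pruning with the Flattening Hyper-prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pruning with learned Bernoulli gates and the flattening hyper-prior of Guenter and Sideris charges a fixed price $c$ per unit. In experiments, its outcome hardly depends on the starting width $m$. We determine how far this robustness extends when the weights are kept optimal while the gates move. For one hidden ReLU layer, the squared loss and arbitrary data, the gates of a wide layer first fall together, and the network follows the Lasso path towards zero. Dropout lets the gates separate only at a finite rate, whose integral along the path is an explicit constant $\Lambda^\star$. As $c\to0$, the layer is pruned entirely if $\lim c\log m>\Lambda^\star$, although the empty network is far from optimal. The constant is sharp when the Lasso path is nondegenerate and the initial gates carry Gaussian perturbations of size $1/m$. Below the threshold a bounded, nonzero number of units survives, and we locate the point at which the network leaves the path. For orthonormal inputs and small weight decay, the best unit is thus judged against $c\log m$ instead of $c$. Collapse at exponential width also holds at every depth.
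\end{abstract}

\section{Introduction}
Structured pruning promises to relieve the user of choosing the width of a neural network: one starts with too many units and lets training remove the excess. This requires that the outcome should not depend on how large the excess was. Guenter and Sideris \cite{GS22} designed a method with this goal. Each unit is multiplied by a Bernoulli variable with a learned parameter $\theta$, its \emph{gate}. Their \emph{flattening hyper-prior} pushes every gate down with the same force $c$, so that a unit whose gate has started to fall can still adapt its weights and recover. On MNIST, they obtain almost the same pruned network from hidden widths $300$--$100$ and $150$--$50$.

We ask whether giving every unit the chance to adapt is enough. \emph{If the weights adapt instantly and optimally to the gates, how wide may the starting network be?} In this setting no unit can suffer from a poor weight initialization or from lack of training time. Nevertheless there is a critical width, beyond which nothing survives, and we compute its exponent.

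\paragraph{Review of related results:}
Learned gates with a price per unit also appear in \cite{SB16,LWK18}. For the flattening hyper-prior, \cite{GS22} proves that the pruned state of a unit is locally attracting. The sequels \cite{GS24a,GS24b} extend this to layers and show that the optimal networks are deterministic. These results do not identify the state reached from a given width. Stability of a learned size under changes of the starting size is tested experimentally, for another parametrization, in \cite{Li26}. We know of no earlier determination of a critical width for learned gates.

The closest negative result is that of Coker et al.\ \cite{Coker22}, which builds on the over-pruning described in \cite{TT18}. For odd activations, the \emph{optimal} Gaussian mean-field posterior of a wide network ignores the data. Here the optimum remains good at every width, and the failure lies in the dynamics. Layer collapse is also known for score-based pruning, where Tanaka et al.\ \cite{Tanaka20} avoid it by pruning gradually with conserved scores. The collapse found here persists however slowly the gates move.

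For a dropout rate that is common to all units and not learned, Mianjy et al.\ \cite{MAV18} show that dropout equalizes the units of a linear network, and Chizat et al.\ \cite{CMY25} classify the large-width limits. Equalization drives our results, and we quantify it for unequal rates and nonlinear units. We also use the equivalence between weight decay and a Lasso problem over neurons \cite{NTS15,Bach17,MP23}.

\paragraph{Overview of results:}
Dropout spreads the work over redundant units, so that none is worth its price and all gates fall. A common gate $\tau$ turns the weight decay $\lambda$ into a Lasso penalty $\lambda/\tau$, which eventually makes all weights vanish. A unit whose gate is slightly ahead takes on more work and moves further ahead, but the dropout variance limits this feedback. The following results decide the race.
\begin{enumerate}
\item For all data and distinct initial gates, the number of survivors is bounded independently of $m$ and $c$. The objective can deteriorate only by $O(c)$ plus a multiple of $c$ times the logarithm of an inverse initial gap (Theorem~\ref{thm:few}). At subexponential widths this confirms a form of robustness.
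\item For all data, the network follows the Lasso path until an explicit integral $\Lambda$ reaches $c\log m$. If the path ends first, the layer is pruned entirely (Theorem~\ref{thm:collapse}). For gates initialized at $1/2$ and targets $y$, this happens whenever $\lim c\log m>\norm y^2$.
\item On a nondegenerate path, with slightly perturbed initial gates, the network leaves the path exactly at that point. The critical width is then $\exp((\Lambda^\star+o(1))/c)$ (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:width}).
\item At any depth, a last hidden layer of width $e^{O(1+1/c)}$ already collapses, whatever the widths of the other layers (Theorem~\ref{thm:deep}).
\end{enumerate}

Section~\ref{sec:problem} defines the dynamics and Section~\ref{sec:lasso} the constant $\Lambda^\star$. Section~\ref{sec:structure} studies optimal weights for fixed gates, with one proof deferred to Appendix~\ref{app:A}. The theorems are proved in Section~\ref{sec:convergence} and applied to specific initializations in Section~\ref{sec:discussion}. Section~\ref{sec:conclusions} states what remains open.

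\paragraph{Notation:}
We write $\norm\cdot$ and $\ip\cdot\cdot$ for the Euclidean norm and inner product, and $z_\pm$ for positive and negative parts. The gates in decreasing order are $\theta_{(1)}\ge\dots\ge\theta_{(m)}$. In all limits, the data, the weight decay $\lambda$ and the initial gate level $\theta_0$ are fixed.

\section{Problem Formulation}\label{sec:problem}
\subsection{Network and Objective}
We are given $N$ inputs $x_i$, which may include a constant coordinate, and targets in $\mathbb R^q$. The targets are stacked into $y\in\mathbb R^d$, $d=Nq$. The network is
\[
f(x)=\sum_{j=1}^m\xi_j\,v_j\,\sigma(u_j^\top x),\qquad \xi_j\sim Bernoulli(\theta_j)\ \text{independent},
\]
where $\sigma$ is the ReLU, a leaky ReLU or the identity. We write $W$ for the weights, $\Theta\in[0,1]^m$ for the gates and $f\in\mathbb R^d$ for the stacked outputs. After the prior parameters are optimized out, the flattening hyper-prior with parameter $\gamma\in(0,1)$ contributes $c\,\theta_j$ plus a constant for each unit, where $c=-\log\gamma$ \cite{GS22,GS24b}. The objective for regression is therefore
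\[
L(W,\Theta)=F(W,\Theta)+c\sum_j\theta_j,\qquad
F(W,\Theta)=\tfrac12\mathbb E\norm{y-f}^2+\tfrac\lambda2\sum_j\big(\norm{u_j}^2+\norm{v_j}^2\big).
\]
As in \cite{GS24a,GS24b}, we keep the gates in $[0,1]$ by projection, in place of the boundary terms of \cite{GS22}.

\subsection{Gate Dynamics with Retrained Weights}
The \emph{usefulness} of unit $j$ is $D_j=-\partial F/\partial\theta_j$, denoted by $C_0-C_1$ in \cite{GS22}. Let $\bar F(\Theta)=\min_WF(W,\Theta)$. A \emph{minimizer} always means a $W$ attaining this minimum. We study the projected gradient flow
\begin{equation}\label{eq:flow}
\dot\theta_j=\bar D_j-c,\qquad\text{with $\dot\theta_j=0$ if this velocity points out of $[0,1]$.}
\end{equation}
Minimizers need not be unique. A solution is therefore a Lipschitz curve satisfying \eqref{eq:flow} for almost every $t$, with $\bar D$ in the convex hull of the vectors $D$ at the minimizers for $\Theta(t)$. This set is compact, convex and upper semicontinuous in $\Theta$, so solutions exist for all $t\ge0$ \cite[Chapter~5]{AC84}. Our results hold for every solution. A gate learning rate would only rescale time.

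We use two simple facts without further comment. An inequality that is linear in $D$ and holds at every minimizer also holds for $\bar D$. At almost every time, gates that coincide have the same derivative.

The layer \emph{collapses} if all gates eventually equal $0$, and \emph{survives} if the largest gate eventually equals $1$. The starting width enters through the \emph{crowding parameter}
\[
\chi(\Theta)=\min_{1\le k\le m}\Big(\theta_{(1)}-\theta_{(k)}+\frac1k\Big),
\]
which is small when many gates are close to the largest. Equal gates, as used in \cite{GS22}, have $\chi=1/m$.

\section{The Lasso Path and the Critical Exponent}\label{sec:lasso}
An \emph{atom} is the stacked output of a unit with $\norm u=\norm v=1$ and $\xi=1$. The atoms form a compact set $\A\subset\mathbb R^d$. Put
\[
R=\max_{\psi\in\A}\norm\psi,\qquad \bar\nu=\max_{\psi\in\A}\ip y\psi,\qquad
K=\{z:\ip z\psi\le1\ \text{for all }\psi\in\A\}.
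\]
The best objective of an ungated network of any width, with weight decay $\nu>0$, is the Lasso value
\[
V(\nu)=\min\Big\{\tfrac12\big\lVert y-\textstyle\sum_l\beta_l\alpha_l\big\rVert^2+\nu\sum_l\beta_l:\ \beta_l\ge0,\ \alpha_l\in\A\Big\}.
\]
We recall Lasso duality (see, e.g., \cite{Bach17,MP23}). The optimal residual $r_\nu$ is the projection of $y$ onto $\nu K$, and $V(\nu)=\ip y{r_\nu}-\frac12\norm{r_\nu}^2$. The solutions are the representations of $y-r_\nu$ as a nonnegative combination of atoms in
\[
\A_\nu=\{\psi\in\A:\ip{r_\nu}\psi=\nu\}.
\]
By Carath\'eodory's theorem, $d$ atoms suffice. The function $V$ is continuous and increases strictly to $V(\bar\nu)=\frac12\norm y^2$. The set $\A_\nu$ is nonempty exactly when $\nu\le\bar\nu$.

Fix $\theta_0\in(0,1)$ and assume that $\nu_0=\lambda/\theta_0<\bar\nu$, so that there is something to learn at the initial gate level. Let $p(\nu)=\min_{\psi\in\A_\nu}\norm\psi^2$, with $p(\nu)=\infty$ for $\nu>\bar\nu$. This function is lower semicontinuous and at least $\nu^2/\norm y^2$. Define
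\begin{equation}\label{eq:Lambda}
\rho(\tau)=\frac{\lambda^2}{\tau^3(1-\tau)\,p(\lambda/\tau)},\qquad
\Lambda(\nu)=\int_{\lambda/\nu}^{\theta_0}\rho(\tau)\,d\tau=\int_{\nu_0}^{\nu}\frac{s^2\,ds}{(s-\lambda)\,p(s)},\qquad
\Lambda^\star=\Lambda(\bar\nu).
\end{equation}
We will see that $\rho(\tau)$ is the rate at which leading gates near $\tau$ separate. Although short atoms make it large, its integral has a bound that does not involve the inputs.

\begin{lemma}\label{lem:Lambda}
It holds that $0<\Lambda^\star\le\dfrac{\norm y^2}{2(1-\theta_0)}$.
\end{lemma}
\begin{proof}
Positivity follows from $p\le R^2$ on $[\nu_0,\bar\nu]$. Let $\nu'<\nu\le\bar\nu$, $r=r_\nu$ and $r'=r_{\nu'}$. The projection property gives $\ip{y-r}{r/\nu-r'/\nu'}\ge0$ and $\ip{y-r'}{r'/\nu'-r/\nu}\ge0$. Adding and rearranging,
\[
(\nu-\nu')\big(\norm r^2-\norm{r'}^2\big)\ge(\nu+\nu')\norm{r-r'}^2.
\]
For $\psi\in\A_\nu$ we have $\ip{r-r'}\psi\ge\nu-\nu'$, so $\norm{r-r'}^2\ge(\nu-\nu')^2/p(\nu)$. Thus $\norm{r_\nu}^2$ is increasing, with derivative at least $2\nu/p(\nu)$ almost everywhere. Since $r_{\bar\nu}=y$, we get $\int_{\nu_0}^{\bar\nu}s\,ds/p(s)\le\frac12\norm y^2$. Finally, $s/(s-\lambda)\le1/(1-\theta_0)$ for $s\ge\nu_0$.
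\end{proof}

A level $\nu<\bar\nu$ is \emph{regular} if $\A_\nu$ is linearly independent and all coefficients of $y-r_\nu$ on $\A_\nu$ are positive. This is the usual requirement of uniqueness and strict complementarity for the Lasso. The \emph{path is regular} if almost every $\nu\in(\nu_0,\bar\nu)$ is. We need regularity only to show that $\Lambda^\star$ is sharp.

\section{Structure of the Retrained Network}\label{sec:structure}
By homogeneity, a minimizer has $\norm{u_j}^2=\norm{v_j}^2=a_j$, and unit $j$ outputs $\xi_ja_j\psi_j$ with $\psi_j\in\A$. Units with $\theta_j=0$ have $a_j=0$ and are omitted. For the others, put
\[
b_j=\theta_ja_j,\qquad h_j=1/\theta_j,\qquad p_j=\norm{\psi_j}^2,\qquad E_j=\lambda b_j+\tfrac12p_jb_j^2,\qquad r=y-\sum_jb_j\psi_j.
\]
We call $b_j$ the \emph{load} of unit $j$ and call the unit \emph{active} if $b_j>0$. Splitting the loss into bias and variance gives
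\begin{equation}\label{eq:F}
F=\tfrac12\norm r^2+\sum_j\Big(\lambda h_jb_j+\tfrac12(h_j-1)p_jb_j^2\Big)
=\tfrac12\norm r^2+\sum_j\Big(h_jE_j-\tfrac12p_jb_j^2\Big).
\end{equation}
Differentiating in $\theta_j$ at fixed $a_j$ gives $D_j=a_j\ip r{\psi_j}+(\theta_j-\frac12)p_ja_j^2$, which is zero for inactive units. The following constants depend on neither $m$ nor $c$:
\begin{gather*}
B=\frac{\norm y^2}{4\lambda},\qquad H=\frac{R\norm y}\lambda,\qquad \bar E=\lambda B+\frac{R^2B^2}2,\\
\kappa=\frac{\lambda^2}{4HR^2},\qquad n=\max\Big\{d,\Big\lceil\frac{2H\bar E}\kappa\Big\rceil\Big\},\qquad C=\frac{H^2\bar E}\kappa.
\end{gather*}

\subsection{Optimality of Single Units}
Part (c) below is a quantitative form of the observation that an unused neuron certifies dual feasibility \cite{HV17}.

\begin{lemma}\label{lem:single}
The following hold at every minimizer.
\begin{itemize}
\item[(a)] Active units satisfy $\ip r{\psi_j}=\lambda h_j+(h_j-1)p_jb_j$ and $D_j=h_j^2E_j$.
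\item[(b)] We have $\norm r\le\norm y$, $\sum b_j\le B$ and $\sum E_j\le\bar E$. Active units have $h_j\le H$ and $p_j\ge\lambda^2/\norm y^2$. If all gates are below $\lambda/\bar\nu$, no unit is active.
\item[(c)] If at least $k$ gates are at least $\tau>0$, then $\ip r\psi\le\lambda/\tau+2R^2B/(\tau k)$ for all $\psi\in\A$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The first identity is $\partial F/\partial b_j=0$. Substituting it into the formula for $D_j$ gives the second.

(b) By (a), $\lambda\sum b_j\le\ip r{y-r}\le\norm y^2/4$, which gives the first three bounds. The next two follow from $\lambda h_j\le\ip r{\psi_j}\le\norm y\norm{\psi_j}$. The last claim follows from
\[
0\le\norm{y-r}^2=\sum_jb_j\ip{y-r}{\psi_j}\le\sum_jb_j(\bar\nu-\lambda h_j).
\]

(c) One of the $k$ units, say $i$, has $b_i\le B/k$. Setting its load to zero raises $F$ by $\frac12h_ip_ib_i^2$ and changes the residual to $r'=r+b_i\psi_i$. Giving it an atom $\psi\ne0$ with the best load then lowers $F$ by $(\ip{r'}\psi-\lambda h_i)_+^2/(2h_i\norm\psi^2)$. By minimality, $\ip{r'}\psi\le\lambda h_i+h_iR^2b_i$. Hence $\ip r\psi\le\lambda h_i+(h_i+1)R^2b_i$.
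\end{proof}

In particular, $\dot\theta_j\ge-c$ always holds, and a gate below $1/H$ falls to zero and stays there.

A sequence of gate vectors, each with a chosen minimizer, is \emph{crowded at} $\tau\in(0,1)$ if $\theta_{(1)}\to\tau$ and $\chi\to0$.

\begin{lemma}\label{lem:crowded}
Along a sequence crowded at $\tau$, with $\nu=\lambda/\tau$, we have $r\to r_\nu$ and $F\to V(\nu)$. Uniformly over the active units, $\theta_j\to\tau$, $b_j\to0$ and $\operatorname{dist}(\psi_j,\A_\nu)\to0$. If $\nu>\bar\nu$, eventually no unit is active.
\end{lemma}
\begin{proof}
The index $k$ attaining $\chi$ satisfies $k\to\infty$ and $\theta_{(k)}\to\tau$. By Lemma~\ref{lem:single}(c), $\max_{\psi\in\A}\ip r\psi\le\nu+o(1)$. For active units, therefore,
\[
\nu-o(1)\le\lambda h_j\le\lambda h_j+(h_j-1)p_jb_j=\ip r{\psi_j}\le\nu+o(1).
\]
Since $p_j$ is bounded below, this gives $h_j\to1/\tau$, $b_j\to0$ and $\ip r{\psi_j}\to\nu$ uniformly. Every limit point of $r$ lies in $\nu K$. For $z\in\nu K$ we have $\ip{y-r}{z-r}=\sum b_j\ip{\psi_j}{z-r}\le o(1)$, so every limit point is the projection $r_\nu$. Compactness of $\A$ now gives the claims about the atoms. Finally,
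\[
F=\tfrac12\norm r^2+\nu\sum_jb_j+o(1)=\tfrac12\norm r^2+\ip{y-r}r+o(1)\to V(\nu).\qedhere
\]
\end{proof}

\subsection{Exchanging Two Units}
To bound the separation of gates from below, we must compare units that carry different atoms. We let them exchange their roles and then readjust the loads. For a vector $z$ supported on the active units, Lemma~\ref{lem:single}(a) shows that replacing $b$ by $b+z$ raises \eqref{eq:F} by exactly $\frac12Q(z)$, where
\[
Q(z)=\Big\lVert\sum_iz_i\psi_i\Big\rVert^2+\sum_i(h_i-1)p_iz_i^2.
\]

\begin{lemma}\label{lem:exchange}
Let $\theta_j>\theta_k>0$ and $\Delta=h_k-h_j$. The following hold at every minimizer.
\begin{itemize}
\item[(a)] If $z$ is supported on the active units, $b+z\ge0$ and $z_j\le0\le z_k$, then
\begin{equation}\label{eq:exchange}
E_j-E_k\ge\lambda(z_k-z_j)-\frac{Q(z)}{2\Delta}.
\end{equation}
In particular, $E_j\ge E_k$.
\item[(b)] If $0<E_k\le\kappa/(2H)$, then $D_j-D_k\ge\kappa(\theta_j-\theta_k)$.
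\end{itemize}
\end{lemma}
\begin{proof}
(a) Replace $b$ by $b+z$. The new values satisfy $E_j'\le E_j+\lambda z_j$ and $E_k'\ge E_k+\lambda z_k$. Now exchange the loads and atoms of units $j$ and $k$. By the second form of \eqref{eq:F}, the total change in $F$ is $\frac12Q(z)+\Delta(E_j'-E_k')$. This is nonnegative, which gives \eqref{eq:exchange}. Taking $z=0$ gives $E_j\ge E_k$.

(b) Take $z_k=\lambda\Delta/(HR^2)$ and all other entries zero. Then $Q(z)=h_kp_kz_k^2\le HR^2z_k^2$, so $E_j-E_k\ge2\kappa\Delta$. By Lemma~\ref{lem:single}(a),
\begin{equation}\label{eq:Ddiff}
D_j-D_k=h_j^2(E_j-E_k)-(h_j+h_k)E_k\,\Delta.
\end{equation}
This is at least $2\kappa\Delta-2HE_k\Delta\ge\kappa\Delta\ge\kappa(\theta_j-\theta_k)$.
\end{proof}

At a regular level, the other units can absorb the readjustment at negligible cost. Moreover, the leading units are forced to use the shortest atoms. This improves the rate $\kappa$ to $\rho$, as proved in Appendix~\ref{app:A}.

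\begin{lemma}\label{lem:sharp}
Consider a sequence crowded at $\tau$, where $\lambda/\tau$ is regular. In each term, let $j,k$ be units such that $\theta_j>\theta_k$ and at most $n+1$ gates are at least $\theta_k$. Then
\[
\liminf\frac{D_j-D_k}{\theta_j-\theta_k}\ge\rho(\tau).
\]
\end{lemma}

\section{Convergence Results}\label{sec:convergence}
When $m>n$ and the initial gates are distinct, we label the units so that $\theta_1(0)>\theta_2(0)>\cdots$ and track the single gap
\[
G(t)=\min_{j\le n}\theta_j(t)-\theta_{n+1}(t).
\]
The first theorem is not asymptotic and does not assume regularity.

\begin{theorem}\label{thm:few}
Let $c>0$, $m>n$, and let the initial gates be distinct points of $(0,1)$. Then $\theta_{n+1}$ reaches zero at a finite time $t^*$, after which $\theta_k=0$ for all $k>n$. For $s<t^*$ and all $t\ge s$,
\begin{equation}\label{eq:energy}
\bar F(\Theta(t))\le\bar F(\Theta(s))+cn+Cc\log\frac1{G(s)}.
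\end{equation}
If $\sup_t\bar F(\Theta(t))\le\frac12\norm y^2-\omega$ and $c<\lambda\omega/(n^2R\norm y)$, the layer survives.
\end{theorem}
\begin{proof}
Let $[0,t^*)$ be the maximal interval on which $G>0$, $\theta_{n+1}>0$, and $\theta_{n+1}>\theta_k$ for all $k>n+1$. On it, Lemma~\ref{lem:exchange}(a) gives $E_k\le\bar E/n\le\kappa/(2H)$ for all $k>n$. By Lemma~\ref{lem:exchange}(b), or trivially if $k$ is inactive, $\theta_{n+1}-\theta_k$ is nondecreasing until $\theta_k$ reaches zero. Put $S=\sum_{k>n}\bar D_k$. We claim that, almost everywhere on $[0,t^*)$,
\begin{equation}\label{eq:gap}
\dot G\ge GS/C.
\end{equation}

Suppose first that $\theta_j=\min_{i\le n}\theta_i<1$, so that $\dot G=\bar D_j-\bar D_{n+1}$. At a minimizer where unit $n+1$ is inactive, all units $k>n$ are inactive and $D_j-D_{n+1}\ge0$. At any other minimizer, $D_j-D_{n+1}\ge\kappa G$ and $\sum_{k>n}D_k\le H^2\bar E$. In both cases $D_j-D_{n+1}\ge G\sum_{k>n}D_k/C$.

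Suppose instead that the first $n$ gates equal $1$. Since $n\ge d$, these units can attain $V(\lambda)$. But \eqref{eq:F} gives $F\ge V(\lambda)+\lambda\sum_k(h_k-1)b_k$. Thus all units $k>n$ are inactive, $S=0$ and $\dot G=c$. This proves \eqref{eq:gap}.

The interval can therefore end only when $\theta_{n+1}$ reaches zero, and from then on $\theta_k=0$ for all $k>n$. Since $G\le1$, integrating \eqref{eq:gap} gives
\begin{equation}\label{eq:budget}
\int_s^\infty S\,dt\le C\log\frac1{G(s)}.
\end{equation}
As $\dot\theta_{n+1}\le S-c$ before $t^*$, the time $t^*$ is finite.

The function $\bar F(\Theta(\cdot))$ is Lipschitz. If $W$ is a minimizer at time $t$, then $F(W,\Theta(\cdot))$ touches it from above at $t$. Hence $\frac d{dt}\bar F=-\sum_j\bar D_j\dot\theta_j$ almost everywhere, and
\[
\frac d{dt}\Big(\bar F+c\sum_{j\le n}\theta_j\Big)=-\sum_{j\le n}(\bar D_j-c)\dot\theta_j-\sum_{k>n}\bar D_k\dot\theta_k\le cS.
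\]
Together with \eqref{eq:budget}, this proves \eqref{eq:energy}.

For the last claim, $\frac12\norm r^2\le\frac12\norm y^2-\omega$ implies $R\sum b_j\ge\norm y-\norm r\ge\omega/\norm y$. After $t^*$ at most $n$ units are active, so $\max_jE_j\ge\lambda\omega/(nR\norm y)$. By Lemma~\ref{lem:exchange}(a), a unit with the largest gate attains this maximum, and $D_j\ge E_j$. Averaging over the at most $n$ units with the largest gate gives $\dot\theta_{(1)}\ge\lambda\omega/(n^2R\norm y)-c>0$ whenever $\theta_{(1)}<1$.
\end{proof}

Next, we let $c\to0$ along a sequence, with the width and the initial gates depending on $c$. For a constant $\mu>0$, we assume
\begin{equation}\label{eq:init}
\theta_{(1)}(0)\to\theta_0,\qquad \chi(\Theta(0))\le e^{-(\mu-o(1))/c}.
\end{equation}
For gates all equal to $\theta_0$, this holds when $c\log m\to\mu$. We write $t_\nu=(\theta_0-\lambda/\nu)/c$.

\begin{theorem}\label{thm:collapse}
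Assume \eqref{eq:init}, and let $\nu>\nu_0$ satisfy $\Lambda(\nu)<\mu$. Then, uniformly for $0\le t\le t_\nu$,
\[
\chi(\Theta(t))\to0,\qquad \theta_{(1)}(t)-(\theta_0-ct)\to0,\qquad \bar F(\Theta(t))-V\Big(\frac\lambda{\theta_0-ct}\Big)\to0.
\]
If $\mu>\Lambda^\star$, the layer collapses for all sufficiently small $c$.
\end{theorem}
\begin{proof}
Let $k$ attain $\chi(\Theta(0))$, and put $M=1+2R^2B/\lambda$. Define
\[
\tau(t)=\theta_{(k)}(0)-ct,\qquad \delta(t)=\theta_{(1)}(t)-\tau(t)+M/k.
\]
At least $k$ gates remain at or above $\tau(t)$. Hence $\chi(\Theta(t))\le\delta(t)$, while $\delta(0)\le M\chi(\Theta(0))$. By Lemma~\ref{lem:single}(a) and (c), every active unit satisfies
\[
(h_j-1)p_jb_j\le\frac\lambda\tau-\frac\lambda{\theta_{(1)}}+\frac{2R^2B}{\tau k}\le\frac{\lambda\delta}{\tau^2}.
\]
Since $0\le\dot\delta\le\max_j\bar D_j$, we obtain, as long as $\tau>0$ and $\theta_{(1)}<1$,
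\begin{equation}\label{eq:upper}
\frac{\dot\delta}\delta\le\sup\frac{\lambda h_j^2(\lambda+\frac12p_jb_j)}{\tau^2(h_j-1)p_j}.
\end{equation}
The supremum is over all minimizers and their active units, and is zero if no unit is active.

For small $c$ we have $\delta(0)<c$. Let $T$ be the smaller of $t_\nu$ and the first time at which $\delta=c$. Define $g_c(s)=(\dot\delta/\delta)(s/c)$ for $s<cT$, and $g_c(s)=0$ otherwise. These functions are uniformly bounded, by \eqref{eq:upper} and Lemma~\ref{lem:single}(b).

Fix $s$. Along the terms with $s<cT$, the gates at time $s/c$ are crowded at $\theta_0-s$. Lemma~\ref{lem:crowded} and \eqref{eq:upper} therefore give $\limsup g_c(s)\le\rho(\theta_0-s)$ for almost every $s\in(0,\theta_0-\lambda/\nu)$. By the reverse Fatou lemma,
\[
\limsup\,c\log\delta(T)\le-\mu+\int_0^{\theta_0-\lambda/\nu}\rho(\theta_0-s)\,ds=\Lambda(\nu)-\mu<0.
\]
Since $c\log c\to0$, eventually $\delta(T)<c$, and hence $T=t_\nu$. This proves the first two limits. The third follows by applying Lemma~\ref{lem:crowded} along any sequence of times for which $ct$ converges.

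If $\mu>\Lambda^\star$, take $\nu=2\bar\nu$, for which $\Lambda(\nu)=\Lambda^\star$. For small $c$, all gates are below $\lambda/\bar\nu$ at time $t_\nu$. By Lemma~\ref{lem:single}(b), no unit is active from then on, and all gates fall to zero.
\end{proof}

\paragraph{Remark:}
The collapse is not a property of the minima of $L$. A single unit with gate $1$ achieves $L\le\frac12\norm y^2-(\bar\nu-\lambda)^2/(2R^2)+c$ at every width. Nor does it require globally optimal weights. Lemmas~\ref{lem:single} and~\ref{lem:crowded}, and hence Theorem~\ref{thm:collapse} with $F$ in place of $\bar F$, use only that $F$ cannot be lowered by changing the weights of one unit. The proof also covers the Taylor (straight-through) estimator of \cite{GS22}. Its mean is $a_j\ip r{\psi_j}=(\lambda h_j^2+O(b_j))\,b_j\ge0$, and it may replace $D_j$ in \eqref{eq:flow}.

\medskip
We now show that the network leaves the Lasso path as soon as Theorem~\ref{thm:collapse} allows.

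\begin{theorem}\label{thm:sharp}
Let the path be regular and $0<\mu<\Lambda^\star$. Assume \eqref{eq:init}, with distinct positive initial gates and $G(0)\ge e^{-(\mu+o(1))/c}$. Let $\nu_\mu\in(\nu_0,\bar\nu)$ be the solution of $\Lambda(\nu_\mu)=\mu$. Then
\[
\sup_{t\ge0}\bar F(\Theta(t))\longrightarrow V(\nu_\mu)<\tfrac12\norm y^2.
\]
For all sufficiently small $c$, the layer survives with at most $n$ units.
\end{theorem}
\begin{proof}
Fix $\nu\in(\nu_0,\nu_\mu)$. By Theorem~\ref{thm:collapse}, $\sup_{t\le t_\nu}\bar F\to V(\nu)$, and $t_\nu<t^*$ for small $c$. Also, for each $s\le\theta_0-\lambda/\nu$, the gates at time $s/c$ are crowded at $\theta_0-s$. By the proof of Theorem~\ref{thm:few}, exactly $n+1$ of them are at least $\theta_{n+1}$. Lemma~\ref{lem:sharp} therefore gives
\[
\liminf\,(\dot G/G)(s/c)\ge\rho(\theta_0-s)\quad\text{for almost every such }s.
\]
Since $\dot G\ge0$, Fatou's lemma yields $\limsup\,c\log(1/G(t_\nu))\le\mu-\Lambda(\nu)$. Applying \eqref{eq:energy} from time $t_\nu$, we obtain
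\[
V(\nu)\le\liminf\sup_t\bar F\le\limsup\sup_t\bar F\le V(\nu)+C\big(\mu-\Lambda(\nu)\big).
\]
Letting $\nu\uparrow\nu_\mu$ proves the limit. The remaining claims follow from Theorem~\ref{thm:few}.
\end{proof}

Finally, consider a network of any depth, with gates in every hidden layer, weight decay on all parameters and no output bias. All weights are again kept at a minimizer of $F$.

\begin{theorem}\label{thm:deep}
Let the gates $\Theta$ of the last hidden layer start in $[0,\theta_0]$ and follow \eqref{eq:flow}, while the other gates vary arbitrarily. There is a constant $C'$, independent of $c$ and of all widths, such that this layer collapses whenever $\chi(\Theta(0))\le e^{-C'(1+1/c)}$.
\end{theorem}
\begin{proof}
Fix a minimizer and freeze the earlier layers. Regard the atoms of the last hidden layer as random vectors depending on the earlier masks, with inner product $\mathbb E\ip\cdot\cdot$. The masks of the last layer are independent of these vectors. As a function of that layer, $F$ therefore has the form \eqref{eq:F} plus a constant.

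Comparison with zero weights gives $\lambda\norm W^2\le\norm y^2$. Masks do not increase norms and $\sigma$ is Lipschitz, so the atoms have norm at most some $R$ that is independent of all widths and gates. Lemma~\ref{lem:single} and \eqref{eq:upper} hold with this $R$ and the corresponding $H$ and $M$.

Let $\varepsilon=\min\{1/(2H),(1-\theta_0)/2\}$. While $\tau\ge1/(2H)$ and $\delta<\varepsilon$, the right side of \eqref{eq:upper} is at most a constant $U$. This period lasts at most $1/c$. If $M\chi(\Theta(0))e^{U/c}<\varepsilon$, then $\delta<\varepsilon$ still holds when $\tau\le1/(2H)$ for the first time. All gates of the layer are then below $1/H$ and fall to zero.
\end{proof}

\section{Discussion on the Starting Width}\label{sec:discussion}
\subsection{Choice of Initial Gates}
Put $\mu_0=\big(\frac12\norm y^2-V(\nu_0)\big)/C>0$.

\begin{corollary}\label{cor:width}
Let $c\to0$ and $c\log m\to\mu\in(0,\infty)$. The following hold with probability tending to one.
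\begin{itemize}
\item[(i)] Let $\theta_j(0)=\theta_0+g_j/m$ with independent standard normal $g_j$. The layer collapses if $\mu>\Lambda^\star$ and survives if $\mu<\mu_0$. If the path is regular, it survives whenever $\mu<\Lambda^\star$.
\item[(ii)] Let the $\theta_j(0)$ be independent and uniform on a fixed subinterval of $(0,1)$ with upper endpoint $\theta_0$. The layer collapses if $\mu>2\Lambda^\star$ and survives if $\mu<\mu_0$.
\end{itemize}
\end{corollary}
\begin{proof}
With probability tending to one, $\chi\le(\log m)/m$ in (i), by taking $k=m$. Similarly, $\chi\le(\log m)/\sqrt m$ in (ii), by taking $k=\lceil\sqrt m\rceil$. By the joint limit law of the top order statistics \cite[Chapter~2]{LLR83}, $m\sqrt{2\log m}\,G(0)$ in (i) and $mG(0)$ in (ii) converge in law to positive random variables. Hence $G(0)\ge1/(m\log m)$ with probability tending to one.

Lemma~\ref{lem:crowded} and \eqref{eq:energy} now give $\sup_t\bar F\le V(\nu_0)+C\mu+o(1)$. Theorem~\ref{thm:few} yields survival for $\mu<\mu_0$. The other claims follow from Theorems~\ref{thm:collapse} and~\ref{thm:sharp}.
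\end{proof}

The scale $1/m$ in (i) is that of the usefulness of one unit in a layer with equal gates. Part (ii) shows that the exponential threshold also appears under an initial distribution that does not depend on $m$.

The same proof applies when $m\to\infty$ and $c\log m\to0$. At most $n$ units then remain, and eventually
\[
L\le V(\nu_0)+o(1)\le V(\lambda)/\theta_0+o(1).
\]
Since $\min L\ge V(\lambda)$, the choice $\theta_0=1/2$ gives a factor-two approximation, up to $o(1)$, from all such widths and on every data set.

\subsection{Examples}
For the identity activation and a scalar output, $\A_\nu$ is a single atom for all $\nu<\bar\nu$. The path is therefore regular for every data set.

For the ReLU with orthonormal inputs and a scalar output, $K=\{z:\norm{z_+}\le1,\ \norm{z_-}\le1\}$. The set $\A_\nu$ consists of those atoms $\pm y_\pm/\norm{y_\pm}$ with $\norm{y_\pm}\ge\nu$. Thus the path is regular, $p=1$ on it, and $\bar\nu=\max\norm{y_\pm}$. For $\theta_0=1/2$,
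\[
\Lambda^\star=\frac{\bar\nu^2}2+\lambda\bar\nu-4\lambda^2+\lambda^2\log\Big(\frac{\bar\nu}\lambda-1\Big).
\]
As $\lambda\to0$, this tends to $\bar\nu^2/2$, the reduction in loss achieved by the best single unit. The objective $L$ prefers that unit to the empty network when the reduction exceeds $c$. The dynamics keeps a unit only when it exceeds $c\log m$.

Repeating every sample $\ell$ times and multiplying $\lambda$ by $\ell$ is equivalent to dividing $c$ by $\ell$. The limit $c\to0$ is thus a large-sample limit with a fixed hyper-prior. In the MNIST experiments of \cite{GS22}, $c\log m$ is below $N/100$. Their robustness is consistent with our results, although they use a different loss and optimizer.

\section{Conclusions}\label{sec:conclusions}
With optimally adapted weights, pruning under the flattening hyper-prior tolerates starting widths up to $e^{\Theta(1/c)}$ and removes the whole layer beyond that. On a regular Lasso path, with Gaussian perturbations of the initial gates, the exponent is the integral \eqref{eq:Lambda}. The product $c\log m$ determines how far along the path the network travels before the survivors separate from the rest.

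Our results concern the squared loss and the retrained flow \eqref{eq:flow}. They do not cover the simultaneous stochastic updates of \cite{GS22}. For exactly equal initial gates we have proved only collapse, and on paths that are not regular the exact exponent remains open.

\appendix
\section{Proof of Lemma~\ref{lem:sharp}}\label{app:A}
Write $\nu=\lambda/\tau$, $h=1/\tau$ and $p=p(\nu)$. We use the conclusions of Lemma~\ref{lem:crowded} throughout.

\paragraph{Step 1: Compensation.}
Assign each active unit to the nearest atom of the finite set $\A_\nu$. This divides the active units into clusters. Since $y-r\to y-r_\nu$ and $\A_\nu$ is linearly independent, the total load of each cluster converges to the corresponding Lasso coefficient, which is positive. As $\max b_i\to0$, the size of every cluster tends to infinity.

Suppose that one or two units are modified. Suppose that this changes $y-r$ by at most two terms $w\psi_l$, where $l$ is active and $|w|\le\zeta\to0$. For each such term, subtract a total of $w$ from the loads of the unmodified units in the cluster of $l$, in proportion to those loads. The resulting changes $z_i$ satisfy $|z_i|=O(\zeta b_i)$. Hence the loads remain positive and $\sum z_i^2=o(\zeta^2)$. All atoms in a cluster have the same limit, so the net change of $r$ is $o(\zeta)$. We call this \emph{compensating} the modification.

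\paragraph{Step 2: Moving one unit.}
For active $i$, put $A_i=\ip r{\psi_i}-\lambda h_i=(h_i-1)p_ib_i$. We claim that, for distinct active units $i$ and $l$,
\begin{equation}\label{eq:move}
\frac{\ip r{\psi_l}-\lambda h_i}{\norm{\psi_l}}\le(1+o(1))\frac{A_i}{\norm{\psi_i}}.
\end{equation}
We may assume that the left side is positive. Give unit $i$ the atom $\psi_l$ with load
\[
\beta=\frac{\ip r{\psi_l}-\lambda h_i}{(h_i-1)p_l}\to0,
\]
and compensate. On expanding \eqref{eq:F}, the terms linear in the compensating changes vanish by Lemma~\ref{lem:single}(a). The change in $F$ is
\[
\tfrac12(h_i-1)\big(p_ib_i^2-p_l\beta^2\big)+o(b_i^2+\beta^2).
\]
It is nonnegative, so $\beta\norm{\psi_l}\le(1+o(1))\,b_i\norm{\psi_i}$. Multiplying by $h_i-1$ gives \eqref{eq:move}.

\paragraph{Step 3: Leading units use shortest atoms.}
Choose an active unit $l$ with $\theta_l<\theta_k$ in the cluster of a shortest atom of $\A_\nu$. This is possible because at most $n+1$ gates are at least $\theta_k$. Let $i\in\{j,k\}$. By Lemma~\ref{lem:exchange}(a), $E_i\ge E_l>0$. Thus $i$ is active and $b_l\le(1+o(1))\,b_i$.

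Suppose that $\norm{\psi_l}/\norm{\psi_i}\to\eta\in(0,1)$ along a subsequence. Put $w=\lambda(h_l-h_i)>0$. Applying \eqref{eq:move} in both directions gives
\[
A_l+w\le(\eta+o(1))A_i,\qquad \eta(A_i-w)\le A_l+o(A_i).
\]
Adding these yields $(1-\eta)w\le o(A_i)$. Hence $w=o(A_i)$ and $A_l/A_i\to\eta$. But then
\[
\frac{b_l}{b_i}=(1+o(1))\frac{A_l\,p_i}{A_i\,p_l}\to\frac1\eta>1,
\]
a contradiction. Therefore $p_j\to p$ and $p_k\to p$.

\paragraph{Step 4: The optimal exchange.}
Both units are active, so $\Delta=h_k-h_j\to0$. Put
\[
\beta=\frac{\lambda\Delta}{(h-1)p},\qquad x=\min\{1,b_j/\beta\}.
\]
Take $z_k=\beta$ and $z_j=-x\beta$, and compensate. By Steps 1 and 3, $Q(z)=(h-1)p\beta^2(1+x^2+o(1))$. Inequality \eqref{eq:exchange} becomes
\[
E_j-E_k\ge\lambda\beta\Big(x+\frac{1-x^2}2-o(1)\Big).
\]
If $x<1$, the left side is at most $E_j=(1+o(1))\lambda\beta x$, which forces $1-x^2\le o(1)$. Hence $x\to1$ in all cases, and $E_j-E_k\ge(1-o(1))\lambda\beta$. Since $E_k\to0$ and $\Delta=h_jh_k(\theta_j-\theta_k)$, identity \eqref{eq:Ddiff} gives
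\[
\frac{D_j-D_k}{\theta_j-\theta_k}\ge\frac{\lambda^2h^4}{(h-1)p}-o(1)=\rho(\tau)-o(1).
\]
This proves the lemma.\qed

\end{document}
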